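# On the Sample Complexity of Conditional Independence Testing and the Value of Knowing Other Independences

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who answers conditional independence (CI) queries spares a causal discovery algorithm from running those tests. In this paper, we ask whether the answers also make the *remaining* tests cheaper. Testing $X\perp Y\mid Z$, when $X$ and $Y$ have bounded alphabets and $Z$ has $M$ values, is known to take $\Theta(M^{6/7})$ samples. We show that knowing the causal graph among the coordinates of $Z$ can lower this exponent, even though that graph implies nothing about the outcome of the test. For a fixed number of variables and a fixed level of dependence, we determine the sample complexity up to constant factors, for every graph and all alphabet sizes of $Z$. It is the solution of $m^4D(m)^3=M^6$, where $D(m)$ is an explicit product over the nodes, and it ranges from $M^{3/4}$ to $M^{6/7}$. The result extends to experts who also restrict the causes of $X$, and it gives the minimax sample complexity of a causal discovery problem with a partial CI oracle.

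## 1. Introduction

Constraint-based causal discovery reconstructs a graph from CI tests. With discrete data, the expensive tests are those with large conditioning sets, because few samples share any one context. It is therefore important to know when domain expertise makes these tests affordable.

Wadhwa and Dong (2021) model domain expertise as a partial CI oracle and measure its value in samples. In their analysis, an answered query is deleted from a union bound, and every unanswered query goes to the general-purpose tester of Canonne et al. (2018). The resulting bound depends on which queries were answered, and not on the answers.

However, each answer of "independent" also restricts the distribution that the other tests must handle. This suggests the question studied here: *how much does knowing some independences reduce the cost of testing another?*

Suppose we must test $X\perp Y\mid Z_1,Z_2,Z_3$, where each $Z_i$ has $n$ values, and the expert knows one fact about the $Z_i$ alone. No conditioning variable can be dropped, and either outcome of the test remains possible. Yet we will see that the fact $Z_1\perp Z_3\mid Z_2$ lowers the cost from $n^{18/7}$ to $n^{9/4}$, while the fact $Z_1\perp Z_3$ leaves it at $n^{18/7}$.

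We make the following contributions.

- For any directed acyclic graph (DAG) on the conditioning variables, we show that the sample complexity is of the order of the solution of
$$m^4D(m)^3=M^6,\qquad D(m)=\prod_v\frac{\min\{m,\ \text{number of joint values of }v\text{ and its parents}\}}{\min\{m,\ \text{number of joint values of the parents of }v\}}.$$
The expert supplies only the graph, and its probability tables may be too large to learn from $m$ samples. We give a tester (Theorem 1) and a lower bound for all testers (Theorem 2). Both also cover the knowledge that $X$ depends only on an ancestral subset of the conditioning variables.

- We use this rate to value domain expertise. We obtain a closed form for the value of a single CI statement among the conditioning variables (Corollary 2). We also show that one and the same partial CI oracle leaves causal discovery with a minimax cost between $M^{3/4}$ and $M^{6/7}$, according to what it answers (Theorem 3).

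Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the theorems and their proofs. Section 5 evaluates the rate on small graphs, and Section 6 lists what remains open.

## 2. Related Work

The closest result is due to Canonne et al. (2018). For binary $X,Y$ and no side information, they show that CI testing at distance $\epsilon$ takes
$$\Theta\big(\max\{M^{1/2}/\epsilon^2,\ \min\{M^{7/8}/\epsilon,\ M^{6/7}/\epsilon^{8/7}\}\}\big)$$
samples. Later work treats practical discrete tests (Kim et al., 2023), smooth models (Neykov et al., 2021), and conditional mutual information (Seyfried et al., 2025). Gao et al. (2025) transfer minimax testing rates to the learning of poly-forests. To our knowledge, the rate under a graphical model for the conditioning variables has not been studied.

In causal discovery, structure and background knowledge are commonly used to reduce the number of tests (Franquesa Monés et al., 2026; Schubert et al., 2026), or to shrink a conditioning set (Drton and Perlman, 2007). In our problem, the test and its conditioning set stay fixed.

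Numerical side information is also known to help. Examples are a known law of $X$ given $Z$ (Candès et al., 2018), a known covariate distribution in effect estimation (Zeng et al., 2024), and a predicted distribution in closeness or independence testing (Aliakbarpour et al., 2024, 2026). Our expert provides no probabilities.

We borrow several ideas. Degree-four statistics, matching three moments, and hiding informative cells among heavy ones all appear in Canonne et al. (2018). Rescaling cells with a pilot sample follows the flattening method of Diakonikolas and Kane (2016), who apply it factor by factor to product distributions. Seyfried et al. (2025) similarly group cells by estimated marginals. Our prior resembles the BDeu prior (Buntine, 1991; Heckerman et al., 1995), and we analyze it by the second-moment method (Ingster and Suslina, 2003). The main new difficulty is in the lower bound. The graph prevents us from choosing heavy cells independently, so the usual cell-by-cell calculation is unavailable. Lemmas 6 and 7 replace it.

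### 2.1 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $d_{TV}$ for total variation distance. For a vector $z$, the subvector indexed by $U$ is $z_U$. Its probability is $P(z_U)$, and $N(z_U)$ counts the samples that agree with it. In particular, $N(z_\emptyset)$ is the sample size. The letter $K$ denotes absolute constants that may change from line to line.

## 3. Mathematical Preliminaries

### 3.1 Causal models

For a node $v$ of a DAG, let $\mathrm{pa}(v)$ be its parents and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A set is **ancestral** if it contains the parents of all its members. A distribution is **compatible** with the DAG if it factorizes as $\prod_vP(z_v\mid z_{\mathrm{pa}(v)})$. Its marginal on an ancestral set is then the product of the factors in that set.

A **test** $(\{i,j\},B)$ asks whether variables $i$ and $j$ are independent given those in $B$. A compatible distribution is **stable** if the answer is yes exactly when $B$ d-separates $i$ and $j$. DAGs with the same d-separations are **equivalent**, and their class is represented by a **pattern** (Pearl, 2009). A **partial CI oracle** correctly answers a specified set of tests (Wadhwa and Dong, 2021).

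**Proposition 1 (Standard facts).**

1. *Every DAG has a stable distribution on binary variables* (Meek, 1995b).
2. *Given the adjacencies of a DAG and one d-separating set for each nonadjacent pair, the orientation steps of the Inferred Causation (IC) algorithm return its pattern* (Verma and Pearl, 1992; Meek, 1995a).
3. *Equivalent DAGs are connected by successive reversals of edges $u\to v$ satisfying $\mathrm{pa}(v)=\mathrm{fa}(u)$* (Chickering, 1995).

### 3.2 Conditional independence testing with domain expertise

Let $C$ be a set of $k\ge1$ **context** nodes, with $Z_v\in\{1,\dots,n_v\}$ for $v\in C$. Put $n_U=\prod_{v\in U}n_v$ and $M=n_C$. We call a value of $Z$ a **cell**. The variables $X$ and $Y$ each have $\ell\ge2$ possible values. Let $\mathcal P_{X,Y|Z}$ be the set of distributions with $X\perp Y\mid Z$. We use the same separation assumption as Wadhwa and Dong.

**Assumption 1.** Either $P\in\mathcal P_{X,Y|Z}$ or $d_{TV}(P,\mathcal P_{X,Y|Z})>\epsilon$, where $\epsilon\in(0,1)$ is known.

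**Definition 1 (Structural expertise).** Let $G$ be a DAG on $C$, and let $A\subseteq C$ be ancestral. We say $P$ **obeys** $(G,A)$ if the law of $Z$ is compatible with $G$ and $P(x\mid z)=P(x\mid z_A)$.

Let $\mathsf S(G,A)$ be the least number of samples with which some tester decides whether $X\perp Y\mid Z$, with error probability at most $1/3$, for every $P$ that obeys $(G,A)$ and Assumption 1.

The main case is $A=C$, where the expert says nothing about $X$ or $Y$. The case $A=\emptyset$ describes a randomized treatment $X$. The law of $Y$ given $(X,Z)$ is always unrestricted.

**Lemma 1.** *Let $\Delta(P)=d_{TV}(P,P_ZP_{X|Z}P_{Y|Z})$. Then $\Delta(P)/6\le d_{TV}(P,\mathcal P_{X,Y|Z})\le\Delta(P)$.*

*Proof.* The right inequality is immediate. For the left, take $Q\in\mathcal P_{X,Y|Z}$ and set $Q'=P_ZQ_{X|Z}Q_{Y|Z}$. Then $d_{TV}(P,Q')\le2d_{TV}(P,Q)$. By the triangle inequality, the distance from a law of $(X,Y)$ to the product of its marginals is at most three times its distance to any product law. Averaging over cells gives $\Delta(P)\le3d_{TV}(P,Q')$. ∎

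### 3.3 Effective support sizes

**Definition 2.** For real $m\ge1$, let
$$d_v=\frac{m\wedge n_{\mathrm{fa}(v)}}{m\wedge n_{\mathrm{pa}(v)}},\qquad \gamma_v=\frac{n_v}{d_v}=\frac{m\vee n_{\mathrm{fa}(v)}}{m\vee n_{\mathrm{pa}(v)}}.$$
Put $D_U=\prod_{v\in U}d_v$ and $\Gamma_U=\prod_{v\in U}\gamma_v=n_U/D_U$. The **critical sample size** $m^*=m^*(G,A)$ is the solution of
$$\frac{m^2D_C(m)}{M^2}\left(1\wedge\frac{mD_A(m)}{n_A^2}\right)^2=1.\tag{1}$$

Informally, each row of the table of $v$ can be concentrated on $d_v$ values without $m$ samples revealing which ones. A cell can then have probability $1/D_C$ and still resemble a cell of probability $1/M$.

**Lemma 2.** *Equation (1) has a unique solution, which lies in $[1,M]$. If $m\ge n_A$, then $D_A=n_A$ and the minimum in (1) equals $1$. If $m\le n_A$, then $m\le D_A\le n_A$ and the minimum equals its second argument.*

*Proof.* The number $d_v$ is $m/n_{\mathrm{pa}(v)}$ truncated to $[1,n_v]$. Hence the left side of (1) is continuous and strictly increasing. It is at most $1$ at $m=1$ and equals $M$ at $m=M$.

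If $m\ge n_A$, then $d_v=n_v$ for $v\in A$, because $\mathrm{fa}(v)\subseteq A$. In general, order $A$ topologically and enlarge each parent set to all earlier nodes of $A$. This cannot increase $D_A$, and the new product telescopes to $m\wedge n_A$. The claims follow. ∎

For $A=C$, equation (1) becomes
$$m^4D_C(m)^3=M^6.\tag{2}$$
Equivalent DAGs have the same $D_C$. Indeed, for an edge as in Proposition 1(3), the product $d_ud_v=(m\wedge n_{\mathrm{fa}(v)})/(m\wedge n_{\mathrm{pa}(u)})$ is unchanged by the reversal.

## 4. Sample Complexity under Structural Expertise

Throughout Sections 4.1 and 4.2, we set $m=m^*(G,A)$ and evaluate the quantities in Definition 2 at this value.

### 4.1 A reweighted tester

The tester uses the graph to estimate an upper bound on the probability of each cell. It then gives little weight to cells that might be heavy. Set
$$\eta=\frac{\epsilon}{160\ell^2},\qquad g=\frac1{\Gamma_C\Gamma_A^2}.$$

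> **Algorithm 1.** The parameters $\lambda\ge1$ and $\tau>0$ are chosen in the proof of Theorem 1.
>
> 1. Draw a pilot sample of size $\mathrm{Poisson}(k^4m/\eta)$, with counts $N$. For $U\in\{A,C\}$, set
> $$\hat q_U(z)=\prod_{v\in U}\frac{k^2+N(z_{\mathrm{fa}(v)})}{k^2+N(z_{\mathrm{pa}(v)})},\qquad q_U(z)=\hat q_U(z)\vee\frac1{D_U}.$$
> Give cell $z$ the weight $w_z=1/(q_C(z)q_A(z)^2)$.
> 2. Draw four more independent samples, each of size $\mathrm{Poisson}(t)$ with $t=\lambda m$, with counts $N_1,\dots,N_4$.
> 3. For each pair $(x,y)$, compute
> $$u_z=t^{-2}\big[N_1(x,y,z)N_2(z_A)-N_1(y,z)N_2(x,z_A)\big].$$
> Compute $u'_z$ in the same way from $N_3,N_4$, and let $\Phi_{xy}=\sum_zw_zu_zu'_z$.
> 4. Report independence if and only if $\Phi_{xy}\le\tau$ for all $(x,y)$.

We first show that $q_U$ is rarely much below the true probability, and typically exceeds it by a factor of at most about $\Gamma_U$. Cells of probability zero play no role and are omitted.

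**Lemma 3.** *Suppose $P$ obeys $(G,A)$. Let $U\in\{A,C\}$ and $\xi_U(z)=P(z_U)/q_U(z)$. There is an absolute constant $K_1$ such that:*

1. *$\mathbb E\,\xi_U(z)^5\le K_1$ for every $z$;*
2. *if $Z\sim P$ is independent of the pilot sample, then $\xi_U(Z)\ge\eta^2/(K_1\Gamma_U)$ with probability at least $1-4\eta$.*

*Proof.* We begin with a moment bound. If $N\sim\mathrm{Poisson}(\nu)$ and $|r|\le10k$, then
$$\mathbb E\left(\frac{k^2+N}{k^2+\nu}\right)^r\le K.\tag{3}$$
Write the ratio as $1+x$, with $x=(N-\nu)/(k^2+\nu)$. For $|b|\le20k$ and $b'=b/(k^2+\nu)$, we have $\mathbb Ee^{bx}=\exp\{\nu(e^{b'}-1-b')\}\le K$, since $|b'|\le20$ and $\nu b'^2\le100$. For $r\ge0$, use $(1+x)^r\le e^{rx}$. For $r<0$ and $x\ge-1/2$, use $(1+x)^r\le1+e^{2rx}$. The remaining event $x<-1/2$ implies $N<\nu/2$, so it contributes at most
$$e^{-\nu/8}(1+\nu/k^2)^{10k}\le e^{-\nu/8+10\sqrt\nu}\le K.$$
This proves (3).

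Let $m'=k^2m/\eta$, and replace each count in $\hat q_U$ by its mean to obtain
$$\bar q_U(z)=\prod_{v\in U}\frac{1+m'P(z_{\mathrm{fa}(v)})}{1+m'P(z_{\mathrm{pa}(v)})}.$$
By (3) and Hölder's inequality over at most $2k$ factors, $\mathbb E(\hat q_U/\bar q_U)^r\le K$ for $|r|\le5$. Since $U$ is ancestral, $\bar q_U(z)/P(z_U)=\prod_{v\in U}r_v$, where
$$1\le r_v=\frac{1+1/(m'P(z_{\mathrm{fa}(v)}))}{1+1/(m'P(z_{\mathrm{pa}(v)}))}\le\left(1+\frac1{m'P(z_{\mathrm{fa}(v)})}\right)\wedge\frac1{P(z_v\mid z_{\mathrm{pa}(v)})}.$$
In particular $\xi_U\le\bar q_U/\hat q_U$, which proves the first claim.

For the second, let $U'=\{v\in U:n_{\mathrm{pa}(v)}\ge m\}$, so that $\gamma_v=n_v$ on $U'$. Each of the following fails with probability at most $\eta$:

- (a) $P(Z_{\mathrm{fa}(v)})\ge\eta/(kn_{\mathrm{fa}(v)})$ for all $v$;
- (b) $P(Z_U)\ge\eta/n_U$;
- (c) $\prod_{v\in U'}P(Z_v\mid Z_{\mathrm{pa}(v)})^{-1}\le\Gamma_{U'}/\eta$;
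- (d) $\hat q_U(Z)\le K\bar q_U(Z)/\eta$.

For (a) and (b), add up the probabilities of the violating values. For (c) and (d), use Markov's inequality. The product in (c) has mean at most $n_{U'}=\Gamma_{U'}$, as one sees by summing out the variables in reverse topological order.

For $v\in U\setminus U'$, event (a) gives $r_v\le1+n_{\mathrm{fa}(v)}/(km)\le(1+1/k)\gamma_v$. With (c) and (d), this gives $\hat q_U(Z)\le eK\Gamma_UP(Z_U)/\eta^2$. Finally, (b) gives $1/D_U\le\Gamma_UP(Z_U)/\eta$. ∎

Next we calculate the mean and variance of the statistic. Write $p_z=P(z)$, $a_z=P(z_A)$ and $\delta_z=P(x,y\mid z)-P(x\mid z)P(y\mid z)$.

**Lemma 4.** *Suppose $P$ obeys $(G,A)$. Conditionally on the pilot sample,*
$$\mathbb E\Phi_{xy}=\sum_zp_z\delta_z^2\,\xi_C(z)\xi_A(z)^2,\qquad\operatorname{Var}\Phi_{xy}\le\sigma^2+2\sigma\,\mathbb E\Phi_{xy}.$$
*Here $\sigma$ does not depend on $(x,y)$, and the mean of $\sigma^2$ over the pilot sample is at most $Kg^2/\lambda^2$.*

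*Proof.* Since $P(x\mid z_A)=P(x\mid z)$, we have $\mathbb Eu_z=p_za_z\delta_z$. This gives the mean.

Let $\mu$ and $\Sigma$ be the mean and covariance of the vector $(\sqrt{w_z}u_z)_z$. The statistic is the inner product of two independent copies of this vector. Thus $\mathbb E\Phi_{xy}=\|\mu\|^2$ and
$$\operatorname{Var}\Phi_{xy}=\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\le\|\Sigma\|_F^2+2\|\Sigma\|_F\|\mu\|^2.$$

A product of independent Poisson variables with means $\nu,\nu'$ has variance $\nu\nu'(1+\nu+\nu')$. As $p_z\le a_z$, it follows that $\operatorname{Var}u_z\le8t^{-2}p_za_z(1+ta_z)$.

If $z_A\ne z'_A$, then $u_z$ and $u_{z'}$ are independent. If $z\ne z'$ but $z_A=z'_A$, they are independent given $N_2$. The conditional mean of $u_z$ is $p_z/t$ times a combination of independent Poisson counts, with coefficients in $[-1,1]$ and total mean count $ta_z$. Therefore $|\operatorname{Cov}(u_z,u_{z'})|\le p_zp_{z'}a_z/t$.

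Among the cells sharing a value of $z_A$ of probability $a$, Cauchy–Schwarz gives $(\sum w_zp_z^2)^2\le a^2\sum w_z^2p_z^2$. Combining these bounds,
$$\|\Sigma\|_F^2\le\frac{65}{t^4}\sum_zw_z^2p_z^2a_z^2(1+ta_z)^2\le\frac{65}{\lambda^2m^4}\sum_zw_z^2p_z^2a_z^2(1+ma_z)^2=:\sigma^2.$$
The last sum equals
$$\sum_zp_z\frac{\xi_C\xi_A^2}{q_C}\left(\frac1{q_A}+m\xi_A\right)^2\le D_C(D_A+m)^2\sum_zp_z(1\vee\xi_A\vee\xi_C)^5.$$
By Lemma 3, its mean is at most $KD_C(D_A+m)^2$. It remains to observe that
$$\frac{g^2m^4}{D_C(D_A+m)^2}=\frac{m^4D_CD_A^4}{M^2n_A^4(D_A+m)^2}\ge\frac14.$$
This follows from (1) and Lemma 2, using $D_A+m\le2D_A$ if $m\le n_A$, and $D_A=n_A\le m$ otherwise. ∎

**Theorem 1 (Upper bound).** *For every $G$, every ancestral $A$ and all alphabet sizes,*
$$\mathsf S(G,A)\le Kk^4\ell^{18}\epsilon^{-8}\,m^*(G,A).$$

*Proof.* Take $\tau=\eta^8g/(2K_1^3)$ and $\lambda=K_2\ell^2\eta^{-8}$, where $K_2$ is a large absolute constant. By Lemma 4, $\sigma\le\tau/(100\ell^2)$ with probability at least $0.95$. On this event, if $X\perp Y\mid Z$, every $\Phi_{xy}$ has mean zero. Chebyshev's inequality and a union bound then give a conditional error probability below $0.01$.

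If $P$ is $\epsilon$-far from independence, Lemma 1 gives a pair $(x,y)$ with $\sum_zp_z|\delta_z|>2\epsilon/\ell^2$. Call a cell good if the inequality in Lemma 3(2) holds there for both $A$ and $C$. With probability at least $0.95$, the other cells have total mass at most $160\eta=\epsilon/\ell^2$. In that case $\sum_{z\text{ good}}p_z\delta_z^2\ge\eta^2$ by Cauchy–Schwarz, so
$$\mathbb E\Phi_{xy}\ge\eta^2(\eta^2/K_1)^3g=2\tau.$$
When both pilot events hold, Chebyshev's inequality gives $\Pr(\Phi_{xy}\le\tau)<0.05$.

The error probability is thus at most $0.15$ under either hypothesis. The expected number of samples is $(k^4/\eta+4\lambda)m$. Stopping at ten times this number adds at most $0.1$ to the error. ∎

### 4.2 A matching lower bound

We construct two priors on distributions that obey $(G,A)$. To treat both regimes of (1) together, define
$$(B,j)=\begin{cases}(A,4)&\text{if }m\le n_A,\\(C,2)&\text{if }m>n_A.\end{cases}$$
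In both cases $B$ is ancestral and $m\le n_B$. We call a value of $Z_B$ a **stratum**. Put $j_v=j$ for $v\in B$ and $j_v=2$ otherwise. Then (1) reads
$$m^j=\bar D\,\bar\Gamma^2,\qquad\text{where }\ \bar D=\prod_vd_v^{\,j_v-1},\quad\bar\Gamma=\prod_v\gamma_v^{\,j_v-1}.\tag{4}$$

**The law of the contexts.** Let $H=\{v:n_{\mathrm{fa}(v)}>m\}$, $h=|H|$ and $\beta=1/(4(h+1))$. Note that
$$(m\wedge n_{\mathrm{pa}(v)})\,d_v=m\qquad\text{for }v\in H.\tag{5}$$
A node outside $H$ is uniform given its parents. For such a node, $d_v=n_v$ and $\gamma_v=1$.

For $v\in H$, each value of the parents indexes a row of the table of $v$. Independently for all rows, draw $\omega$ from the Dirichlet law with $n_v$ parameters equal to $1/\gamma_v$. These parameters sum to $d_v$. Give entry $e$ of the row the probability
$$\theta_e=\frac{1-\beta}{n_v}+\beta\omega_e.$$
We write $\theta$ for the collection of all tables. Both priors use this law of $\theta$.

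An entry is **light** if $\omega_e\le1/(\beta n_v)$, which implies $\theta_e\le2/n_v$. A cell is light if all $h$ random entries that it uses are light. At most $\beta n_v$ entries in a row are not light, so the light entries of each row have mass at least $(1-\beta)^2$. Hence, for every $\theta$, the light cells have mass at least $(1-\beta)^{2h}\ge1/2$.

**The law of the responses.** We use two values of $X$ and of $Y$, labeled $\pm1$. Independently of $\theta$, draw an independent uniform sign $\zeta_z$ for each cell and an independent number $f$ for each stratum. If $j=2$, set $f=0$. If $j=4$, let $f$ equal $0,\frac12,-\frac12$ with probabilities $\frac12,\frac14,\frac14$. Define
$$P(x,y\mid z)=\tfrac14\big(1+fx+\zeta_z\,y\,\psi(f,x)\big),$$
where $\psi$ is one of
$$\psi_0(f,x)=\frac{1+fx}4,\qquad\psi_1(f,x)=\begin{cases}(2+fx)/(4\sqrt2)&f\ne0,\\x/(8\sqrt2)&f=0.\end{cases}$$
The **null prior** uses $\psi_0$ in every cell. The **alternative prior** uses $\psi_1$ in light cells and $\psi_0$ elsewhere.

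These are probability distributions, since $|\psi|\le1/2\le1+fx$. They obey $(G,A)$, since $P(x\mid z)=(1+fx)/2$.

With $\psi_0$, the table is the product $(1+fx)(1+\zeta_zy/4)/4$, and all its entries exceed $1/11$. If $\psi=b+b'x$, the distance from the table to the product of its marginals is $|b'-fb|/2$. For $\psi_1$, this is always $1/(16\sqrt2)$. Thus every null distribution has $X\perp Y\mid Z$, and every alternative distribution has
$$\Delta(P)\ge\frac1{32\sqrt2},\qquad d_{TV}(P,\mathcal P_{X,Y|Z})>\frac1{300}.\tag{6}$$

Now draw $t$ samples, and let $\mathbf Z=(Z^1,\dots,Z^t)$ be their contexts, with counts $N$. The law of $\mathbf Z$ is the same under both priors. Call a cell $z$ **informative** if $N(z)\ge2$ and $N(z_B)\ge j$. Let $\mathcal J$ be the set of strata that contain a light informative cell.

**Lemma 5.** *Given $\mathbf Z$ and $\theta$, the responses in different strata are independent. In each stratum outside $\mathcal J$, they have the same law under both priors.*

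*Proof.* Independence holds by construction. In a cell with one sample, averaging over $\zeta_z$ removes $\psi$. This settles strata with at most one sample. It also settles strata outside $\mathcal J$ with at least $j$ samples, since their occupied light cells have one sample each.

The remaining case is $j=4$ and a stratum with two or three samples. Expand the probability of the responses and average over the signs. Each surviving term that contains $\psi$ has exactly two factors of $\psi$, from the same cell, and at most one further factor $1+fx''$. For both $\psi=\psi_0$ and $\psi=\psi_1$, direct calculation gives
$$\mathbb E[\psi(f,x)\psi(f,x')]=\frac{8+xx'}{128},\qquad\mathbb E[f\,\psi(f,x)\psi(f,x')]=\frac{x+x'}{128}.$$
The two laws therefore agree. ∎

A tester must therefore rely on light informative cells. The next lemma shows that the contexts do not reveal where these are. Define
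$$\rho(z)=\frac1{\bar\Gamma}\prod_{v\in H}\left[\frac2\beta\left(1+\frac{N(z_{\mathrm{pa}(v)})}{d_v}\right)\right]^4.$$

**Lemma 6.** *For any set $\mathcal I$ of informative cells in distinct strata,*
$$\Pr(\text{all cells of }\mathcal I\text{ are light}\mid\mathbf Z)\le\prod_{z\in\mathcal I}\rho(z).$$

*Proof.* The likelihood of $\mathbf Z$ factorizes over rows, so the rows remain independent given $\mathbf Z$. Fix a row of a node $v\in H$. Suppose $c_e$ samples use its entry $e$, and put $N=\sum_ec_e$. The posterior density of the row, relative to its prior, is proportional to $\prod_e\theta_e^{c_e}$.

Suppose $r_e$ cells of $\mathcal I$ use entry $e$. Put $r=\sum_er_e$, $i_e=j_vr_e$ and $i=j_vr$. We claim that $c_e\ge i_e$. If $v\in B$, then $\mathrm{fa}(v)\subseteq B$, so all samples in the stratum of such a cell use $e$, and there are at least $j$ of them. If $v\notin B$, the two or more samples in the cell itself use $e$. Distinct strata contain disjoint samples, which proves the claim.

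Let $F=\prod_e\theta_e^{c_e-i_e}$. This is a polynomial in $\omega$ with nonnegative coefficients and degree at most $N-i$. Write $(a)_s=a(a+1)\cdots(a+s-1)$. For each monomial $\omega^b$ of $F$, the Dirichlet moment formula gives
$$\frac{\mathbb E[\omega^b\prod_e\omega_e^{i_e}]}{\mathbb E[\omega^b]}=\frac{\prod_e(\gamma_v^{-1}+b_e)_{i_e}}{(d_v+\sum_eb_e)_i}\ge\frac{\gamma_v^{-r}}{(d_v+N)^i}.$$
Here we used that at most $r$ of the $i_e$ are positive, and that each corresponding rising factorial is at least $\gamma_v^{-1}$. Since $\theta_e\ge\beta\omega_e$, we obtain
$$\mathbb E\prod_e\theta_e^{c_e}\ge\beta^i\gamma_v^{-r}(d_v+N)^{-i}\,\mathbb EF.$$
On the event that every entry with $r_e>0$ is light, $\prod_e\theta_e^{c_e}\le(2/n_v)^iF$. The posterior probability of this event is therefore at most
$$\left(\frac{2(d_v+N)}{\beta n_v}\right)^i\gamma_v^r=\left\{\left[\frac2\beta\left(1+\frac N{d_v}\right)\right]^{j_v}\gamma_v^{1-j_v}\right\}^r.$$
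Multiply over all rows, and use $j_v\le4$ and $\gamma_v=1$ for $v\notin H$. ∎

To use this bound, we must show that the counts around an informative cell are usually small.

**Lemma 7.** *Let $\kappa=8(h+1)$, and suppose $j\le t\le cm$ with $c\le e^{-\kappa}/(10(h+1))$. Let $(U,d)$ be either $(B,1)$ or $(\mathrm{pa}(v),d_v)$ with $v\in H$. Then*
$$\mathbb E\big[\exp\{\kappa N(Z^1_U)/d\}\ \big|\ Z^1,\dots,Z^j\big]\le2e^{4\kappa}.$$

*Proof.* Extend the sample to an infinite sequence, i.i.d. given $\theta$. We first claim that, for every $i$ and $z_U$,
$$\Pr(Z_U^{i+1}=z_U\mid Z^1,\dots,Z^i)\le\frac1{n_U}+\frac{hi}m.\tag{7}$$
Generate each draw from a row by tossing a coin that selects the uniform law or $\omega$. Condition also on the coins of the first $i$ samples. By the Pólya urn description of the Dirichlet law, a draw from $\omega$ that follows $b$ earlier draws from it is a fresh uniform value with probability $d_v/(d_v+b)$. Otherwise it is a copy of an earlier draw.

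We can therefore generate $Z^{i+1}$ in topological order from a uniform vector $\tilde Z$, using $\tilde Z_v$ at each node where no copy occurs. If no copy occurs before $v$, the row at $v$ is $\tilde Z_{\mathrm{pa}(v)}$. The expected number of earlier samples in this uniformly chosen row is $i/n_{\mathrm{pa}(v)}$. By (5), the first copy thus occurs at $v$ with probability at most $i/(n_{\mathrm{pa}(v)}d_v)\le i/m$. Summing over $v\in H$ proves (7).

Let $\pi=(m\wedge n_U)P(Z^1_U)$, where $P$ is the random law given by $\theta$. The conditional $r$-th moment of $P(Z_U^1)$ is the probability that the next $r$ samples all match $Z^1_U$. By (7),
$$\mathbb E[\pi^r\mid Z^1,\dots,Z^j]\le\prod_{i=j}^{j+r-1}(1+hi)\le(5(h+1))^r\,r!.$$
Hence the conditional mean of $\exp\{\pi/(10(h+1))\}$ is at most $2$.

Given $\theta$ and the first $j$ samples, $N(Z^1_U)$ is stochastically at most $4+\mathrm{Binomial}(t,P(Z^1_U))$. In all the cases considered, $d\ge1$ and $d\,(m\wedge n_U)=m$. The mean of $\exp\{\kappa N(Z^1_U)/d\}$ under this conditioning is therefore at most
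$$e^{4\kappa}\exp\{tP(Z_U^1)(e^{\kappa/d}-1)\}\le e^{4\kappa}\exp\{e^\kappa tP(Z^1_U)/d\}\le e^{4\kappa}\exp\{ce^\kappa\pi\}.$$
Averaging over $\theta$ completes the proof. ∎

**Theorem 2 (Lower bound).** *Let $\epsilon\le1/300$. For every $G$, every ancestral $A$ and all alphabet sizes,*
$$\mathsf S(G,A)\ge c_h\,m^*(G,A).$$
*Here $c_h>0$ depends only on the number $h\le k$ of nodes with $n_{\mathrm{fa}(v)}>m^*$. In particular, for fixed $k,\ell,\epsilon$, we have $\mathsf S(G,A)=\Theta(m^*(G,A))$.*

*Proof.* Take $t=\lfloor cm\rfloor$, with $c$ at most the bound in Lemma 7. If $t<j$, no cell is informative, and the two laws of the data coincide by Lemma 5. Assume $t\ge j$.

Condition on $\mathbf Z$. The null law of the responses does not depend on $\theta$. By Lemma 5, the likelihood ratio of the alternative with tables $\theta$ is a product over the strata $s\in\mathcal J$. Under the null, the factors for different strata are independent and have mean one. The factor for $s$ is at most $11^{N(s)}$, since every null table has entries above $1/11$.

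Let $\mathcal J$ and $\mathcal J'$ come from two independent posterior draws of $\theta$. The $\chi^2$-divergence of the alternative from the null, given $\mathbf Z$, satisfies
$$1+\chi^2\le\mathbb E\Big[\prod_{s\in\mathcal J\cap\mathcal J'}11^{N(s)}\ \Big|\ \mathbf Z\Big]\le\sum_{\mathcal L}\Pr(\mathcal L\subseteq\mathcal J\mid\mathbf Z)^2\prod_{s\in\mathcal L}11^{N(s)},$$
where $\mathcal L$ ranges over sets of strata.

Let $\rho_s$ be the sum of $\rho(z)$ over the informative cells of $s$. Lemma 6 and a union bound give $\Pr(\mathcal L\subseteq\mathcal J\mid\mathbf Z)\le\prod_{s\in\mathcal L}\rho_s$. A stratum has at most $N(s)\le2^{N(s)}$ informative cells, so Cauchy–Schwarz gives
$$1+\chi^2\le\prod_s\big(1+11^{N(s)}\rho_s^2\big)\le e^Q,\qquad Q=\sum_{z\text{ informative}}22^{N(z_B)}\rho(z)^2.$$
The conditional total variation distance is at most $1\wedge\frac12\sqrt{e^Q-1}\le\sqrt Q$. Hence the distance between the two laws of the full data is at most $\sqrt{\mathbb EQ}$.

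Let $\mathcal E$ be the event that $Z^1=Z^2$ and $Z^1_B=\dots=Z^j_B$. Every informative cell is witnessed by an ordered $j$-tuple of distinct samples of this form. By exchangeability,
$$\mathbb EQ\le t^j\Pr(\mathcal E)\ \mathbb E\big[22^{N(Z^1_B)}\rho(Z^1)^2\ \big|\ \mathcal E\big].\tag{8}$$

For $v\in H$ and $i\in\{2,4\}$, convexity and the Dirichlet moment formula give
$$\mathbb E\theta_e^i\le n_v^{-i}+\frac{i!}{\gamma_vd_v^i}\le\frac{25}{n_vd_v^{i-1}}.$$
For $v\notin H$, the $i$-th power of an entry equals $1/(n_vd_v^{i-1})$. The tables are independent and $B$ is ancestral, so
$$\Pr(\mathcal E)=\sum_z\mathbb E\big[P(z)^2P(z_B)^{j-2}\big]=\sum_z\prod_v\mathbb E\,P(z_v\mid z_{\mathrm{pa}(v)})^{j_v}\le\frac{25^h}{\bar D}.$$

For the last factor in (8), use $22\le e^8$ and $(1+x)^8\le e^{8x}$. Hölder's inequality over $h+1$ factors and Lemma 7 bound it by $2e^{4\kappa}(2/\beta)^{8h}/\bar\Gamma^2$. By (4),
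$$\mathbb EQ\le2e^{4\kappa}\,25^h(2/\beta)^{8h}\,c^j.$$
This is below $1/9$ for a sufficiently small $c=c_h$. The two laws of the data are then at distance less than $1/3$. In view of (6), no tester with $t$ samples has error at most $1/3$ under both hypotheses. ∎

### 4.3 The effect of domain expertise

We now read off the value of several kinds of expertise, keeping $\ell$ and $\epsilon\le1/300$ fixed. First, a graph does not have to be sparse to deliver the largest possible saving.

**Corollary 1 (Range of values).** *Suppose all $n_v\ge2$. Then $M^{3/4}\le m^*(G,C)\le M^{6/7}$, and the lower end is attained exactly when $n_{\mathrm{fa}(v)}\le M^{3/4}$ for every $v$. In particular, for $k$ binary contexts with in-degrees at most $3k/4-1$,*
$$\Omega(2^{3k/4})\le\mathsf S(G,C)\le O(k^42^{3k/4}),$$
*with constants independent of $k$.*

*Proof.* Apply $m\le D_C\le M$ to (2). We have $D_C=M$ exactly when no table has more than $m$ entries. In that case $h=0$ in Theorem 2. ∎

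Without the graph, the same test on $k$ binary contexts costs $\Theta(2^{6k/7})$ samples.

**Corollary 2 (Value of one statement).** *Suppose the expert asserts only that $Z_I\perp Z_J\mid Z_B$, for disjoint $I,J,B\subseteq C$ with $n_I,n_J\ge2$. Then testing $X\perp Y\mid Z$ has sample complexity of order*
$$M^{6/7}\ \wedge\ \max\left\{M^{3/5}n_B^{3/10},\ \frac{M^{6/7}}{(n_I\wedge n_J)^{3/7}},\ \frac{M^{3/2}}{n_{B\cup I\cup J}^{3/4}}\right\},$$
*with constants independent of $k$. This expression is below $M^{6/7}$ exactly when $n_B<M^{6/7}<n_{B\cup I\cup J}$.*

*Proof.* Merge the contexts into four nodes: $B$, $I$, $J$ and the remainder. The assertion is equivalent to compatibility with the DAG that has edges $B\to I$, $B\to J$, and edges from all three into the remainder. For $m\le M$,
$$D_C(m)=m\,\frac{(m\wedge n_{B\cup I})(m\wedge n_{B\cup J})}{(m\wedge n_B)(m\wedge n_{B\cup I\cup J})}=m\left(1\vee\min\left\{\frac m{n_B},\,n_I,\,n_J,\,\frac{n_{B\cup I\cup J}}m\right\}\right).$$
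Substitute this into (2). Each branch of the left side is increasing in $m$. The root of a minimum of branches is therefore the largest of their roots, and the root of a maximum is the smallest. ∎

Thus a statement on its own helps only if the sample is large enough to cover its conditioning set, and too small to cover all the variables it mentions.

Finally, we return to causal discovery, now with stability and with Assumption 1 imposed on *every* test. Let the nodes be $C\cup W$, where $W$ consists of $r\ge2$ **target** variables with $\ell\ge4$ values each, and all $n_v\ge2$. Let $\mathcal D(G)$ consist of the distributions that satisfy Assumption 1 for every test and are stable for some DAG in which $C$ is ancestral and induces $G$. The partial CI oracle answers every test except those between two targets.

**Theorem 3 (Causal discovery with a partial CI oracle).** *Fix $k,r,\ell$ and $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $k$ and $r$. Recovering the pattern with probability $2/3$ for all distributions in $\mathcal D(G)$ takes $\Theta(m^*(G,C))$ samples. One algorithm, which is not told $G$, attains confidence $1-\alpha$ with $O(m^*(G,C)\log(2/\alpha))$ samples for every $G$.*

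*Proof. Upper bound.* The oracle's answers within $C$ determine a DAG equivalent to $G$. This DAG has the same compatible distributions and the same $m^*$. The oracle also provides the adjacencies and separating sets for all pairs that include a context.

If targets $a,b$ are nonadjacent and $b$ is not an ancestor of $a$, then $C\cup\mathrm{pa}(b)$ d-separates them. So it suffices to run the tests $(\{a,b\},C\cup W')$ with $W'\subseteq W\setminus\{a,b\}$.

For each such test, append $W'$ to the context graph, giving each new node all earlier nodes as parents. This multiplies $M$ by at most $\ell^r$ and does not decrease $D_C$. By (2), it multiplies $m^*$ by at most $\ell^{3r/2}$. Run the tester of Theorem 1 independently $O(\log(2/\alpha))$ times and take the majority. There are boundedly many tests, so all are correct with probability at least $1-\alpha$. Proposition 1(2) then gives the pattern.

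*Lower bound.* Fix targets $a,b$. Let $G_0$ consist of $G$ and the edges from every context to both $a$ and $b$, with the other targets isolated. Let $G_1$ be $G_0$ with the edge $a\to b$ added.

These DAGs disagree only on the tests $(\{a,b\},B)$ with $B\supseteq C$. Indeed, a context omitted from $B$ connects $a$ and $b$ in both graphs. Two contexts are connected in both graphs when $a$ or $b$ is conditioned on, and otherwise their separation is decided within $G$. Every other pair is adjacent in both graphs or contains an isolated node.

Let $P''$ be a stable binary distribution for $G_0$, chosen once for each $G$. Draw $P'$ from the null or alternative prior of Section 4.2, with $A=C$ and alphabet sizes $\lfloor n_v/2\rfloor$. Here $a,b$ play the roles of $X,Y$, and the other targets are constant. Let $P=P'\otimes P''$, where each node records its pair of values. These pairs fit in the given alphabets. The distribution $P$ is compatible with $G_0$ under the null prior, and with $G_1$ under the alternative.

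For every test, $\Delta(P)\ge\Delta(P')\vee\Delta(P'')$, because both distributions compared in $\Delta(P)$ are products over the two components and marginalization contracts $d_{TV}$. For tests d-connected in $G_0$, the value $\Delta(P'')$ is bounded below in terms of $k$ and $r$, since there are finitely many graphs and tests. For the additional tests d-connected in $G_1$, the bound (6) applies under the alternative. By Lemma 1, for small enough $\epsilon_0$, the distribution $P$ belongs to $\mathcal D(G)$ and is stable for $G_0$ or $G_1$, respectively.

The oracle gives the same answers in both cases, and the samples of $P''$ carry no information. Recovering the pattern therefore distinguishes the two priors, and the proof of Theorem 2 applies. Halving the alphabets changes $M$ and $D_C(m)$ by factors bounded in terms of $k$. Since $D_C$ is nondecreasing, the same holds for the solution of (2). ∎

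For $r=2$, the lower bound holds even if the oracle answers every test but one.

## 5. Numerical Examples

The values in this section are exact evaluations of (1). They omit the constants in Theorems 1 and 2 and are not simulations.

Suppose all contexts have $n$ values, and write $m=n^\mu$. Then
$$\log_nD_C=\sum_v\big(0\vee(\mu-|\mathrm{pa}(v)|)\big)\wedge1.$$
For $A=C$ or $A=\emptyset$, the rate therefore depends only on the in-degrees.

| Context graph | In-degrees | $m^*$ for $A=C$ | $m^*$ for $A=\emptyset$ |
|---|---|---|---|
| Complete on three nodes | $0,1,2$ | $M^{6/7}$ | $M^{2/3}$ |
| Collider $1\to2\leftarrow3$ | $0,2,0$ | $M^{6/7}$ | $M^{2/3}$ |
| Chain $1\to2\to3$ | $0,1,1$ | $M^{3/4}$ | $M^{7/12}$ |
| Empty on three nodes | $0,0,0$ | $M^{3/4}$ | $M^{1/2}$ |
| Complete on five nodes, without $4\to5$ | $0,1,2,3,3$ | $M^{39/50}$ | $M^{13/20}$ |

The exponents $6/7$, $2/3$ and $1/2$ are the familiar ones for CI testing (Canonne et al., 2018), closeness testing (Chan et al., 2014) and uniformity testing (Paninski, 2008). Equation (1) contains them as extreme cases.

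The collider and the chain each have two edges and each assert one independence, yet only the chain changes the exponent. With $n=1000$ and $A=C$, their critical sample sizes are about $5.2\times10^7$ and $5.6\times10^6$.

Restricting the causes of $X$ has a gradual effect. For a complete context graph, (1) gives $m^*=M^{2/3}\vee M^{2/7}n_A^{4/7}$. Confining the causes of $X$ to variables with at most $M^{2/3}$ joint values is thus as good, up to constants, as knowing that $X$ was randomized.

## 6. Closing Remarks

We have determined how much a known DAG on the conditioning variables reduces the cost of a CI test. A partial CI oracle has value beyond the tests it removes: its answers can lower the exponent of the tests that remain.

Three limitations remain. The dependence on $\epsilon$ and $\ell$ in Theorem 1 is not optimized. The constant in Theorem 2 deteriorates with the number of tables larger than the sample, so we do not claim tightness when that number grows. Finally, we do not treat a non-ancestral set $A$, or an expert's graph in which $X$ has children among the contexts. Determining the rate for an arbitrary edge of an arbitrary DAG is the natural next problem.
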